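# Randomizing a Gaussian Graphical Model into Independent Tests: Sharp Thresholds in Both Directions at Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a sample from a Gaussian graphical model can be randomized into independent Gaussian edge statistics, and when the randomization can be reversed. We compare $n$ observations in dimension $p$ with independent $z$-scores whose means are $\sqrt t$ times the entries of the precision matrix. The covariance is unknown, with eigenvalues in a fixed interval $[\lambda,\Lambda]$, and $n/p\to\nu$, $t/p\to\tau$ with $\nu,\tau\in(0,\infty)$. The smallest worst-case total variation error for producing the $z$-scores from the sample tends to zero if $\tau<\lambda^2(\nu^{1/3}-1)_+^3$, and to one if the opposite strict inequality holds. For producing the sample from the $z$-scores, it tends to zero if $\tau>\Lambda^2(\nu^{1/3}+1)^3$, and to one if the opposite strict inequality holds. Both randomizations are explicit, and the lower bounds cover all randomizations. As a consequence, multiple testing procedures and limits on their power transfer between the two models, with no sparsity assumption.

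**Keywords:** Competition test, False discovery rate, Free convolution, Gaussian graphical model, Le Cam deficiency, Randomization

## 1 Introduction

The theory of multiple testing is most complete for independent statistics. The BH procedure (Benjamini and Hochberg, 1995) and competition procedures such as the knockoff filter (Barber and Candès, 2015) then control the false discovery rate (FDR) in finite samples. When the data lack the required structure, randomization can sometimes supply it. Deng and Fu (2026) showed that conformal and competition tests both rest on a random split of the null hypotheses, and proposed randomization as a general route to new procedures. In linear regression, fixed-design knockoffs amount to adding noise that makes the coefficient estimates independent (Li and Fithian, 2021).

Edge testing in a Gaussian graphical model has resisted this approach, because the dependence among the $p(p-1)/2$ sample partial correlations is governed by the unknown parameter. Li and Maathuis (2021) and Deng and Fu (2026) therefore run one competition at each node and pool the dependent groups. Their rules reject either nothing or at least a constant multiple of $p/\alpha$ edges at level $\alpha$. The guarantee of Deng and Fu also requires multiplying the level by $0.52$. Other methods keep the dependence and control the FDR asymptotically under sparsity (Liu, 2013) or by conditional calibration (Fithian and Lei, 2022).

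Random matrix theory suggests that independence is expensive. A white Wishart matrix is close in total variation to a matrix with independent Gaussian entries only when $n\gg p^3$ (Jiang and Li, 2015; Bubeck et al., 2016). Randomized reductions reach smaller $n$ for models with one sparse spike, in certain parameter ranges (Brennan and Bresler, 2019; Bresler and Harbuzova, 2025). These are the closest earlier results that we know.

We ask how much independent signal a sample contains when $n$ is only proportional to $p$, and how much is needed to recreate the sample. The contributions are as follows.

*A zero–one law.* For covariance eigenvalues in $[\lambda,\Lambda]$, the two answers are, to first order,
$$\lambda^2\,(n^{1/3}-p^{1/3})_+^3\qquad\text{and}\qquad\Lambda^2\,(n^{1/3}+p^{1/3})^3 .$$
At each threshold the optimal worst-case error jumps from zero to one.

*Two explicit randomizations.* Both thresholds are attained using one harmonic polynomial, with error $e^{-c\sqrt p}$.

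*Applications to multiple testing.* Strictly inside the thresholds, procedures and power bounds transfer between the models. An observable check makes the error guarantees exact for every covariance matrix when $n\ge p+3$.

Several ingredients come from earlier work. The harmonic polynomial expresses the duality between real and quaternion Gaussian ensembles (Brézin and Hikami, 2001; Desrosiers, 2009). We control eigenvalues along characteristics, as in Adhikari and Huang (2020). Exact comparison of exponential families is classically tied to convolution (Ehm and Müller, 1983; Janssen, 1988), which also underlies data thinning (Dharamshi et al., 2025). Our lower bound is an asymptotic, free version of that principle.

## 2 Preliminaries

### 2.1 Notation

For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$ has norm $\|\cdot\|_F$, and $\|\cdot\|$ is the operator norm. We write $\overline{\operatorname{tr}}=p^{-1}\operatorname{tr}$, and $A-z$ for $A-zI$. The standard normal distribution function is $\Phi$, and $\mathrm{TV}\in[0,1]$ is total variation distance.

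Let $B_s$ be Brownian motion on real symmetric $p\times p$ matrices, with variance $s$ off the diagonal and $2s$ on it. The density of $B_t$ is $\varphi_t(M)\propto\exp\{-\|M\|_F^2/(4t)\}$, so
$$\varphi_t(M-t\Theta)=\varphi_t(M)\exp\{\langle\Theta,M\rangle/2-t\|\Theta\|_F^2/4\}.\tag{1}$$

### 2.2 The two experiments

Fix $0<\lambda<\Lambda<\infty$. Write $\Sigma=\Theta^{-1}$ and $\mathcal P=\{\Theta:\lambda I\preceq\Sigma\preceq\Lambda I\}$. The null hypothesis for the pair $\{i,j\}$ is $\Theta_{ij}=0$.

**Definition 1 (Sample and sequence experiments).** In $\mathcal W_n$ one observes $X\in\mathbb R^{n\times p}$ with independent $N(0,\Sigma)$ rows, and we put $S=X^\top X$. In $\mathcal G_t$ one observes $M=t\Theta+B_t$. The scores $M_{ij}/\sqrt t$, $i<j$, are independent $N(\sqrt t\,\Theta_{ij},1)$ variables.

**Definition 2 (Deficiency).** For experiments $\mathcal E=(E_\Theta)$ and $\mathcal F=(F_\Theta)$, let
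$$\delta(\mathcal E,\mathcal F)=\inf_K\sup_{\Theta\in\mathcal P}\mathrm{TV}(KE_\Theta,F_\Theta).$$
The infimum is over randomizations, that is, Markov kernels $K$ that do not depend on $\Theta$.

### 2.3 Isoperimetry and freeness

**Lemma 1 (Isoperimetry; Bakry and Ledoux, 1996).** *Let $Q$ have a log-concave density with respect to a standard Gaussian measure, and let $\Gamma$ be $1$-Lipschitz. For $x\in\mathbb R$ and $\rho>0$,*
$$Q(\Gamma>x-\rho)\ge\Phi\big(\Phi^{-1}(Q(\Gamma\ge x))+\rho\big).\tag{2}$$

**Lemma 2 (Asymptotic freeness; Voiculescu, 1991; Collins and Śniady, 2006).** *Let $W$ be an orthogonally invariant random symmetric matrix. Suppose that $\|W\|\le L$ with probability tending to one, and that its spectral distribution has a deterministic limit in probability. Let $\mathbf A$ be an independent tuple of matrices. On the event that the members of $\mathbf A$ have norm at most $L$, the normalized trace of each word in $(W,\mathbf A)$ is within $o_P(1)$ of its value under freeness.*

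We use three standard facts about free cumulants $\kappa_k$ (Nica and Speicher, 2006). First, they add for free summands. Second, if $R(\zeta)=\sum_k\kappa_k\zeta^{k-1}$ is the $R$-transform of a compactly supported law $\mu$, then $g(z)=\int(z-x)^{-1}\mu(dx)$ satisfies $1/g+R(g)=z$ for large $|z|$. Third, if $W$ is free from $A_1,\dots,A_k$, then
$$\overline{\operatorname{tr}}(WA_1\cdots WA_k)=\sum_{\pi\in NC(k)}\kappa_\pi(W)\,\overline{\operatorname{tr}}_{\pi^c}[A_1,\dots,A_k].\tag{3}$$
The last factor is a product of traces over the blocks of the Kreweras complement $\pi^c$. The full word $A_1\cdots A_k$ occurs in one term only, with coefficient $(\overline{\operatorname{tr}}\,W)^k$.

## 3 The randomization framework

### 3.1 The zero–one law

All limits below are taken as $p\to\infty$ with $n/p\to\nu\in(0,\infty)$ and $t/p\to\tau\in(0,\infty)$.

**Theorem 1 (Sharp thresholds).** *Let $\tau_-=\lambda^2(\nu^{1/3}-1)_+^3$ and $\tau_+=\Lambda^2(\nu^{1/3}+1)^3$. Then*
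$$\delta(\mathcal W_n,\mathcal G_t)\to\begin{cases}0,&\tau<\tau_-,\\1,&\tau>\tau_-,\end{cases}\qquad\quad\delta(\mathcal G_t,\mathcal W_n)\to\begin{cases}0,&\tau>\tau_+,\\1,&\tau<\tau_+.\end{cases}$$
*In the two cases with limit zero, the deficiency is at most $e^{-c\sqrt p}$ for some $c>0$ and all large $p$.*

Thus independent scores with signal of order $\sqrt n\,\Theta_{ij}$ can be produced over $\mathcal P$ if and only if $\nu>1$.

At $\Sigma=I$ the two experiments have equal Fisher information when $t=n$. The thresholds remain far apart even if $\lambda$ and $\Lambda$ are arbitrarily close to one. For $n=8p$, they are then close to $t=n/8$ and $t=27n/8$.

### 3.2 A harmonic polynomial

Fix an integer $a\ge1$. Let $Y_s$ be Brownian motion from zero on $a\times a$ quaternion Hermitian matrices, standard for the inner product $\operatorname{Re}\operatorname{tr}(YY')$ and independent of $B$. The eigenvalues of $Y_t$ have density
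$$\psi_t(y)\propto e^{-|y|^2/(2t)}\prod_{l<l'}(y_l-y_{l'})^4 .$$
Define
$$H(U,Y)=\prod_{l=1}^a\det(U-y_l),\qquad H_+=H\,\mathbf 1\{\lambda_{\min}(U)>\lambda_{\max}(Y)\},\qquad h_t(U)=\mathbb E H_+(U,Y_t).$$
For paths $(U_s,Y_s)_{s\le t}$, the normalized gap is
$$\Gamma=(3t)^{-1/2}\min_{0\le s\le t}\{\lambda_{\min}(U_s)-\lambda_{\max}(Y_s)\}.$$

**Lemma 3 (Harmonicity).** *If $S\succ0$ and $U_s=S+B_s$, then $H(U_s,Y_s)$ is a martingale, and*
$$\mathbb E\big[H(U_t,Y_t)\mathbf 1\{\Gamma>0\}\big]=\det(S)^a .$$

Let $P_S$ be the path law with density $H(U_t,Y_t)\mathbf 1\{\Gamma>0\}/\det(S)^a$ relative to the law of $(S+B,Y)$. By Girsanov's theorem, it is the law of the diffusion
$$dU_s=dB_s+2\sum_l(U_s-y_l)^{-1}ds,\qquad dY_s=d\tilde Y_s+\sum_k(Y_s-u_k)^{-1}ds\tag{4}$$
started at $(S,0)$. Here $u_k$ and $y_l$ are the current eigenvalues, and $\tilde Y$ is a quaternion Brownian motion. Put
$$J(S)=\mathbb E h_t(S+B_t)/\det(S)^a\ge1 .$$
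Both thresholds come from the next estimate.

**Proposition 1 (Persistence of the gap).** *For each $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Suppose that $0<z<\lambda_{\min}(S)$ and*
$$t\Big\{\frac{2a}{z^2}+\operatorname{tr}(S-z)^{-2}\Big\}\le1-\varepsilon,\qquad d:=\frac{\min\{z,\lambda_{\min}(S)-z\}}{\sqrt t}\ge C .$$
*Then $J(S)\le1+e^{-cd}$ and $P_S(\Gamma<c\sqrt d)\le e^{-cd}$.*

### 3.3 From the sample to independent scores

**Algorithm 1.** *Input:* $X$ with $n\ge p+3$, and $t>0$. *Output:* $M$, $U$ and $\Gamma$.

1. If $n-p$ is even, discard one row and reduce $n$ by one. Set $S=X^\top X$ and $a=(n-p-1)/2$.
2. Run (4) from $(S,0)$ until time $t$.
3. Return $M=U_t-S$, the remainder $U=U_t$, and the gap $\Gamma$.

The initial drift of $U_s$ is $(n-p-1)S^{-1}$, the unbiased estimator of $\Theta$. The auxiliary matrix $Y$ then adjusts this drift so as to cancel the dependence among its errors.

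**Theorem 2 (Producing independent scores).**

*(i) For every $\Theta\succ0$, conditionally on $U$ and the path $Y$, the path $U_s-S$ has the law of $s\Theta+B_s$ conditioned on $\{\Gamma>0\}$.*

*(ii) Suppose that $\tau<\tau_-$. There is $c>0$ such that, for all large $p$ and all $\Sigma\succeq\lambda I$, we have $\mathbb P(\Gamma<cp^{1/4})\le e^{-c\sqrt p}$ and*
$$\mathrm{TV}\big(\operatorname{Law}(M,U),\ \operatorname{Law}(t\Theta+B_t)\otimes\operatorname{Law}(U)\big)\le e^{-c\sqrt p}.$$

### 3.4 From independent scores to the sample

Take $n$ even. For odd $n$, produce one extra row and discard it. No relation between $n$ and $p$ is required.

**Algorithm 2.** *Input:* $M$, $t$ and $n=2a$. *Output:* $X\in\mathbb R^{n\times p}$.

1. Draw $X$ from the density proportional to $\varphi_t(M+X^\top X)\,h_t(M+X^\top X)$.

Its normalizing constant has an exact one-sided bound.

**Lemma 4 (Domination).** *For every symmetric $M$,*
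$$(2\pi t)^{-pa}\int\varphi_t(M+X^\top X)\,h_t(M+X^\top X)\,dX\ \ge\ \varphi_t(M).$$

**Theorem 3 (Producing the sample).** *Apply Algorithm 2 to $M=t\Theta+B_t$, and put $V=M+X^\top X$.*

*(i) For every $\Theta\succ0$, the law of $(X,V)$ is at most $J(t\Theta)$ times a product law whose first factor is $N(0,\Sigma)^{\otimes n}$. The total variation distance between these two laws is therefore at most $J(t\Theta)-1$.*

*(ii) Suppose that $\tau>\tau_+$. There is $c>0$ such that $J(t\Theta)\le1+e^{-c\sqrt p}$ for all large $p$ and all $\Sigma\preceq\Lambda I$.*

### 3.5 Optimality among all randomizations

In both algorithms, $S+M$ is nearly independent of the output. Exact factorizations of this kind cannot exist. A positive semidefinite matrix has no nondegenerate Gaussian summand independent of the rest, and by Cramér's theorem a Gaussian matrix has only Gaussian factors. Free convolution is less rigid (Bercovici and Voiculescu, 1995). The next theorem shows that any randomization with nontrivial accuracy forces a free factorization.

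**Theorem 4 (Necessity of a free factorization).** *Let $\sigma\in(\lambda,\Lambda)$.*

*(i) If $\nu>1$ and $\liminf\delta(\mathcal W_n,\mathcal G_t)<1$, then some compactly supported probability measure has $R$-transform*
$$R_-(\zeta)=\frac\tau\sigma+\frac{\nu\sigma}{1-\sigma\zeta}-\tau\zeta .$$

*(ii) If $\tau>\Lambda^2$ and $\liminf\delta(\mathcal G_t,\mathcal W_n)<1$, then some compactly supported probability measure has $R$-transform*
$$R_+(\zeta)=\frac\tau\sigma+\frac{\nu\sigma}{1+\sigma\zeta}+\tau\zeta .$$

The proof places a conjugate prior near $\Sigma=\sigma I$. Under this prior, the joint moments of parameter and output determine the joint moments of input and output, whatever the kernel. These moments are polynomials in the size of the target experiment. They can therefore be extrapolated from the range in which our algorithms work. Beyond the thresholds, the extrapolated moments belong to no compactly supported probability measure.

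## 4 Theoretical applications to multiple testing

### 4.1 Transfer of procedures and of power bounds

A *criterion* is the expectation of a $[0,1]$-valued function of $\Theta$ and the reported result. Examples are the FDR, the average power, the familywise error rate, and the failure probability of a simultaneous bound on false discoveries.

**Corollary 1 (Transfer in both directions).** *The following hold for large $p$, up to an error $e^{-c\sqrt p}$ that is uniform over criteria, procedures and $\Theta\in\mathcal P$.*

*(i) If $\tau<\tau_-$, each procedure for $\mathcal G_t$ yields one for $\mathcal W_n$ with the same value of every criterion.*

*(ii) If $\tau>\tau_+$, each procedure for $\mathcal W_n$ yields one for $\mathcal G_t$ with the same value of every criterion.*

This follows by composing the procedure with Algorithm 1 or 2. Part (i) makes methods designed for independent Gaussian scores available for edges. By part (ii), a limit on the power of FDR procedures in $\mathcal G_t$, over any subclass of $\mathcal P$, also limits every method that uses the sample.

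### 4.2 Exact error control

The gap $\Gamma$ is observable. We can therefore report discoveries only when it is large, in the manner of propose–test–release (Dwork and Lei, 2009). Validity then needs neither asymptotics nor an eigenvalue bound.

**Theorem 5 (Certified transfer).** *Let $n\ge p+3$ and $\Theta\succ0$, and fix $t,\rho>0$ and $\beta\in(0,1)$. Suppose that $\ell\in[0,1]$ satisfies $\mathbb E\,\ell(t\Theta+B_t,u)\le\beta$ for every fixed $u$. Then the output of Algorithm 1 satisfies*
$$\mathbb E\big[\ell(M,U)\mathbf 1\{\Gamma\ge\rho\}\big]\le\frac{\beta}{\Phi(\Phi^{-1}(\beta)+\rho)} .$$

For example, $\beta=0.099$ and $\rho=4$ give error below $0.1$. The loss may be the false discovery proportion of BH applied to the two-sided p-values of $M_{ij}/\sqrt t$. It may also be that of a single competition over all edges, in which $U$ supplies scores and predicted signs, and the label records whether $M_{ij}$ has the predicted sign. Under the conditions of Theorem 2(ii), the check passes with probability tending to one.

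## 5 Discussion

At proportional dimension, the Gaussian graphical model lies between two models with independent scores, and Theorem 1 identifies the best such pair. Free divisibility determines both ends, and Fisher information determines neither.

The results have limits. The lower bounds use dense precision matrices, so sparse classes may admit better thresholds. They concern reproducing an entire experiment, and do not say that FDR control by other means is impossible. We do not treat $\tau=\tau_\pm$. The algorithms are specified as exact sampling rules, and we have not analysed their discretization or running time or tested them numerically.

# Supplementary Material

Section S1 treats the harmonic polynomial and the gap. Section S2 analyses the two algorithms. Section S3 proves the lower bounds and Theorem 1. Section S4 proves Theorem 5. The constant $c>0$ may decrease from line to line.

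## S1 Proofs for the Harmonic Polynomial and the Gap

**Proof of Lemma 3.** On symmetric functions of the eigenvalues, the generators of $B$ and $Y$ are
$$L_u=\sum_k\partial_{u_k}^2+\sum_{k\ne k'}\frac{\partial_{u_k}}{u_k-u_{k'}},\qquad L_y=\frac12\sum_l\partial_{y_l}^2+\sum_{l\ne l'}\frac{2\,\partial_{y_l}}{y_l-y_{l'}} .$$
We have $H=\prod_{k,l}(u_k-y_l)$. Put $r_{kl}=(u_k-y_l)^{-1}$. Then
$$r_{kl}-r_{k'l}=-(u_k-u_{k'})r_{kl}r_{k'l},\qquad r_{kl}-r_{kl'}=(y_l-y_{l'})r_{kl}r_{kl'} .$$
Symmetrizing the first-order terms gives
$$\frac{L_uH}{H}=\sum_k\sum_{l\ne l'}r_{kl}r_{kl'}-\frac12\sum_l\sum_{k\ne k'}r_{kl}r_{k'l}=-\frac{L_yH}{H}.$$
Since $H$ is a polynomial in the matrix entries, $H(U_s,Y_s)$ is a martingale. It starts at $\det(S)^a$ and vanishes when the gap first closes. Optional stopping gives the identity. ∎

Let $Q_S$ be the path law with density proportional to $H_+(U_t,Y_t)$. Lemma 3 gives
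$$P_S=Q_S(\,\cdot\mid\Gamma>0),\qquad Q_S(\Gamma>0)=1/J(S).\tag{S1}$$
The function $H_+$ is log-concave. Indeed, let $Y^{\mathbb C}$ be the $2a\times2a$ complex representation of $Y$. Then $H_+^2$ is the determinant of $U\otimes I-I\otimes Y^{\mathbb C}$ when that matrix is positive definite, and is zero otherwise.

We use (2) for the gap under two laws. One is $Q_S$. In the other, $U_t$ and the path $Y$ are fixed, and $U_s=U_t-\xi_t+\xi_s$ with $\xi_s=s\Theta+B_s$.

To justify this, restrict the minimum defining $\Gamma$ to a dyadic grid in $[0,t]$. Changes of Euclidean sizes $e_1,e_2$ in the standardized increments of $B,Y$ move the unnormalized gap by at most
$$\sqrt{2t}\,e_1+\sqrt t\,e_2\le\sqrt{3t}\,(e_1^2+e_2^2)^{1/2}.$$
So Lemma 1 applies on the grid. As the grid is refined, the events $\{\Gamma\ge x\}$ decrease to their continuous-time versions. Apply the lemma with $\rho'<\rho$, refine the grid, and let $\rho'\uparrow\rho$.

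**Lemma S1.** *Suppose that (2) holds, $\rho\ge1$, and $Q(\Gamma\ge\rho\mid\Gamma>0)\ge1/2$. Then $Q(\Gamma\le\rho/2)\le\Phi(1-\rho/2)$.*

*Proof.* Let $b=\Phi^{-1}(Q(\Gamma\ge\rho))$. By (2), $\Phi(b+1)\le Q(\Gamma>0)\le2\Phi(b)$. The ratio $\Phi(b+1)/\Phi(b)$ decreases in $b$ and exceeds $2$ at $b=-1$. Hence $b>-1$. A second use of (2) gives $Q(\Gamma>\rho/2)\ge\Phi(\rho/2-1)$. ∎

**Proof of Proposition 1.** By Brownian scaling we may take $t=1$.

*Step 1: evolution along a characteristic.* List the eigenvalues of $U_s$ and $Y_s$ together as $x_i$. Set $q_i=1$ for those of $U_s$ and $q_i=2$ for those of $Y_s$. Under $P_S$ their generator is
$$\sum_i\Big\{\frac1{q_i}\partial_i^2+\sum_{j\ne i}\frac{q_j}{x_i-x_j}\partial_i\Big\}.$$
Let $z_0=z$ and $\dot z_s=\sum_iq_iw_i$, where $w_i=(z_s-x_i)^{-1}$. Put $F_k=\sum_iq_iw_i^k$. Since $(x_i-x_j)^{-1}=w_iw_j/(w_i-w_j)$, Itô's formula shows that $w_i$ has drift
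$$\Big(\frac2{q_i}-q_i\Big)w_i^3+\sum_{j\ne i}\frac{q_jw_i^2w_j^2}{w_i-w_j}$$
and variance rate $2w_i^4/q_i$. After symmetrization, the drift of $F_k$ is
$$\frac k2\sum_{r=0}^{k-2}F_{2+r}F_{k-r}+k(k+1)\sum_i\Big(1-\frac{q_i^2}2\Big)w_i^{k+2}.$$
Each $F_k$ is a smooth function of $(z_s,U_s,Y_s)$ while $z_s$ avoids the spectra. The last formula therefore holds at repeated eigenvalues too.

We have $F_3^2\le F_2F_4$ and $F_6\le F_2F_4$. Hence, for local martingales $N$ and $N'$ started at zero,
$$dF_2\le(F_2^2+3F_4)\,ds+dN,\qquad d\langle N\rangle=8F_6\,ds,\qquad dF_4\le16F_2F_4\,ds+dN'.\tag{S2}$$
Initially $F_2\le1-\varepsilon$ and $F_4\le d^{-2}$.

*Step 2: the gap stays open with probability at least one half.* Let $\eta=4e^{32/\varepsilon}d^{-2}$, and choose $C$ so large that $\eta\le\varepsilon^3/1024$. Let $T$ be the first time that $F_4=\eta$ or $N=\varepsilon/4$, capped at $1$. Up to $T$, every eigenvalue is at distance at least $\eta^{-1/4}$ from $z_s$, so $z_s$ is well defined and separates the two spectra.

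For $s\le T$, (S2) gives $F_2(s)\le1-\varepsilon/2+\int_0^sF_2^2$. Comparison with the equation $f'=f^2$ yields
$$F_2(s)\le\{(1-\varepsilon/2)^{-1}-s\}^{-1}\le2/\varepsilon .$$
Thus $e^{-32s/\varepsilon}F_4(s)$, stopped at $T$, is a supermartingale, and $P_S(F_4(T)=\eta)\le1/4$. Also $\langle N\rangle_T\le16\eta/\varepsilon$, so $P_S(N_T=\varepsilon/4)\le256\eta/\varepsilon^3\le1/4$. Outside these two events $T=1$, and
$$\Gamma\ge\rho:=2\eta^{-1/4}/\sqrt3 .$$
Here $\rho$ equals $\sqrt d$ times a constant depending only on $\varepsilon$.

*Step 3: amplification.* By (S1) and Lemma S1, $Q_S(\Gamma\le\rho/2)\le\Phi(1-\rho/2)$. This probability bounds both $1-1/J(S)$ and $P_S(\Gamma\le\rho/2)$. Enlarging $C$ if necessary proves the proposition. ∎

## S2 Proofs for the Two Randomizations

**Proof of Theorem 2.** (i) The density of $S$ is proportional to $\det(S)^ae^{-\langle\Theta,S\rangle/2}\mathbf 1\{S\succ0\}$. Put $\xi_s=U_s-S$, and let $\mathbb W$ be the law of the independent Brownian pair $(B,Y)$. The determinant cancels against the denominator in the density of $P_S$. The joint law of $(S,\xi,Y)$ is therefore proportional to
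$$e^{-\langle\Theta,S\rangle/2}H(S+\xi_t,Y_t)\,\mathbf 1\{\Gamma>0\}\,dS\,\mathbb W(d\xi,dY).$$
Here $S$ may range over all symmetric matrices, because $\Gamma>0$ implies $S\succ0$. Substituting $U=S+\xi_t$ gives
$$e^{-\langle\Theta,U\rangle/2}H(U,Y_t)\cdot e^{\langle\Theta,\xi_t\rangle/2}\,\mathbf 1\{\Gamma>0\}\,dU\,\mathbb W(d\xi,dY).$$
By the Cameron–Martin formula, tilting $\xi$ by $e^{\langle\Theta,\xi_t\rangle/2}$ adds the drift $s\Theta$. This proves (i).

(ii) Here $\nu>1$. Put $\gamma=1/\nu$, $b=\gamma^{1/3}$ and $z_*=(1-b)(1-b^2)$. Then
$$(1-\sqrt\gamma)^2-z_*=b(1-\sqrt b)^2>0 .$$
Write $X=X_0\Sigma^{1/2}$ with $X_0$ standard Gaussian, and put $S_0=X_0^\top X_0$. By the Marchenko–Pastur law, the limiting Stieltjes transform $f$ of $X_0X_0^\top/n$ satisfies $z=-1/f+\gamma/(1+f)$. Off the support, it is the real solution with $dz/df>0$ (Silverstein and Choi, 1995). At $f=-1/(1-b)$ we find $z=z_*$ and $dz/df=(1-b)^3$. Hence $f'(z_*)=(1-b)^{-3}$.

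Fix $z_1\in(z_*,(1-\sqrt\gamma)^2)$ and $\varepsilon'>0$. With probability at least $1-e^{-cp}$,
$$\lambda_{\min}(S_0)\ge nz_1,\qquad\frac{2a}{nz_*^2}+\frac1n\operatorname{tr}(S_0/n-z_*)^{-2}\le(1-b)^{-3}+\varepsilon'.$$
The first bound follows from $\mathbb P\{\lambda_{\min}(S_0)^{1/2}\le\sqrt n-\sqrt p-x\}\le e^{-x^2/2}$ (Davidson and Szarek, 2001). On that event, the trace is a sum of a bounded Lipschitz function of the singular values of $X_0/\sqrt n$. Gaussian concentration then gives the second bound.

The ordered eigenvalues of $S$ are at least those of $\lambda S_0$. For $z=\lambda nz_*$ it follows that
$$t\Big\{\frac{2a}{z^2}+\operatorname{tr}(S-z)^{-2}\Big\}\le\frac t{\lambda^2n}\{(1-b)^{-3}+\varepsilon'\}.$$
Since $\lambda^2\nu(1-b)^3=\tau_->\tau$, the right side has a limit below one for small $\varepsilon'$. Also $d\ge c\sqrt p$. Proposition 1 gives $\mathbb P(\Gamma<\rho)\le e^{-c\sqrt p}$ with $\rho=cp^{1/4}$.

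By Markov's inequality, $\mathbb P(\Gamma\ge\rho\mid U,Y)\ge1/2$ except on an event of probability $2e^{-c\sqrt p}$. Off that event, Lemma S1 shows that the conditioning in (i) removes probability at most $\Phi(1-\rho/2)$. The removed probability is the total variation distance between the conditioned and unconditioned laws. Averaging over $(U,Y)$ completes the proof. ∎

**Proof of Lemma 4.** Write $A=X^\top X$ and $V=M+A$. For $r\ge0$ and $y\in\mathbb R^a$, define
$$\omega_r(X,y)=e^{-r\operatorname{tr}A/(2t)}\,\varphi_t(V)\,\psi_t(y)\,H(V+r,y).$$
Let $\Omega_r=\{(X,y):\lambda_{\min}(V)+r>\max_ly_l\}$ and $I(r)=(2\pi t)^{-pa}\int_{\Omega_r}\omega_r$. We must show that $I(0)\ge\varphi_t(M)$.

If $X$ has independent $N(0,t/r)$ entries, then $I(r)=\mathbb E[\varphi_t(V)\,r^{-pa}H_+(V+r,Y_t)]$. Fatou's lemma gives $\liminf_{r\to\infty}I(r)\ge\varphi_t(M)$. It remains to prove that $I$ is nonincreasing.

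Put $G_l=(V+r-y_l)^{-1}$, $G=\sum_lG_l$, and
$$D=2\operatorname{tr}(AG^2)-\sum_l\big\{\operatorname{tr}(AG_l^2)+\operatorname{tr}(AG_l)\operatorname{tr}G_l\big\}-t^{-1}\operatorname{tr}\{AG(V+r)\}.$$
Direct differentiation gives
$$\operatorname{div}_X(XG_l)=n\operatorname{tr}G_l-\operatorname{tr}(AG_l^2)-\operatorname{tr}(AG_l)\operatorname{tr}G_l,\qquad\nabla_X\log\omega_r=2XG-t^{-1}X(V+r).$$
Therefore
$$\operatorname{div}_X(\omega_rXG)=\omega_r\,(D+n\operatorname{tr}G).$$
For the $y$ variables, we have $\partial_{y_l}G_l=G_l^2$ and
$$\partial_{y_l}\log\omega_r=-\operatorname{tr}G_l-\frac{y_l}t+\sum_{l'\ne l}\frac4{y_l-y_{l'}} .$$
Using $G_l-G_{l'}=(y_l-y_{l'})G_lG_{l'}$ and $y_lG_l=G_l(V+r)-I_p$, we obtain
$$\sum_l\partial_{y_l}\{\omega_r\operatorname{tr}(AG_l)\}=\omega_r\,(D+a\,t^{-1}\operatorname{tr}A).$$
Subtract the two identities and use $n=2a$. For the vector field $v=(XG,(-\operatorname{tr}(AG_l))_l)$, this gives
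$$\operatorname{div}(\omega_rv)=n\,\omega_r\Big(\operatorname{tr}G-\frac{\operatorname{tr}A}{2t}\Big)=n\,\partial_r\omega_r.\tag{S3}$$
On $\Omega_r$ every $G_l$ is positive definite, so
$$v\cdot\nabla\log H=2\operatorname{tr}(AG^2)+\sum_l\operatorname{tr}(AG_l)\operatorname{tr}G_l\ge0.\tag{S4}$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Then $\chi(H_+/\epsilon)$ is smooth. The field $\omega_rv$ is a polynomial times a rapidly decreasing function. Integration by parts, (S3) and (S4) give
$$n\int\chi(H_+/\epsilon)\,\partial_r\omega_r=-\epsilon^{-1}\int_{\Omega_r}\chi'(H/\epsilon)\,\omega_r\,v\cdot\nabla H\le0 .$$
Letting $\epsilon\downarrow0$ shows that $\int_{\Omega_r}\partial_r\omega_r\le0$. Since $\omega_r$ vanishes on $\partial\Omega_r$, the function $\omega_r\mathbf 1_{\Omega_r}$ is absolutely continuous in $r$, with derivative $\mathbf 1_{\Omega_r}\partial_r\omega_r$. Fubini's theorem now shows that $I$ is nonincreasing. ∎

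**Proof of Theorem 3.** (i) The map $(X,M)\mapsto(X,V)$ has Jacobian one. By Lemma 4 and (1), the density of $(X,V)$ is at most
$$\varphi_t(M-t\Theta)\,\frac{\varphi_t(V)h_t(V)}{(2\pi t)^{pa}\varphi_t(M)}=\frac{\det(\Theta)^ae^{-\langle\Theta,X^\top X\rangle/2}}{(2\pi)^{pa}}\cdot\frac{\varphi_t(V-t\Theta)\,h_t(V)}{\det(t\Theta)^a}.$$
The first factor is the density of $N(0,\Sigma)^{\otimes n}$. The second has integral $J(t\Theta)$.

(ii) Apply Proposition 1 to $S=t\Theta\succeq(t/\Lambda)I$, with
$$z=\frac t\Lambda\cdot\frac{n^{1/3}}{n^{1/3}+p^{1/3}} .$$
Then $d\ge c\sqrt p$, and
$$t\Big\{\frac n{z^2}+\operatorname{tr}(t\Theta-z)^{-2}\Big\}\le t\Big\{\frac n{z^2}+\frac p{(t/\Lambda-z)^2}\Big\}=\frac{\Lambda^2(n^{1/3}+p^{1/3})^3}t .$$
The right side tends to $\tau_+/\tau<1$. ∎

## S3 Proofs for the Lower Bounds

**Proof of Theorem 4.** Write $\bar S=S/p$ and $\bar M=M/p$. In case (i), call $\bar M$ the *target* and put $x=\tau$. In case (ii), call $\bar S$ the target and put $x=\nu$. We will vary $x$ while the size of the source experiment stays fixed. By assumption, along a subsequence there are kernels with worst-case error at most $1-\eta$, for some $\eta>0$.

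*Step 1: conjugate priors.* Fix a small $\varepsilon>0$. Draw $\Theta$ from a prior, draw the source data given $\Theta$, and apply the kernel.

In case (i), let $\Theta$ be Wishart with $N=\lceil p/\varepsilon^2\rceil$ degrees of freedom and mean $I/\sigma$. Its posterior is Wishart with $N+n$ degrees of freedom and scale $(S+N\sigma I)^{-1}$. Hence
$$\Sigma=C^{1/2}WC^{1/2},\qquad C=\bar S+(N\sigma/p)I,\tag{S5}$$
where $pW^{-1}$ is white Wishart with $N+n$ degrees of freedom.

In case (ii), let $\Theta=I/\sigma+\varepsilon p^{-1/2}B_1'$, with $B'$ an independent copy of $B$. Gaussian conditioning gives
$$\Theta=b_0I+b_1\bar M+W.\tag{S6}$$
Here $W$ has the law of $b_2p^{-1/2}B_1$. The coefficients $b_i$ are deterministic and convergent, and $b_1\to\varepsilon^2/(1+\tau\varepsilon^2)>0$.

In both cases $W$ satisfies the assumptions of Lemma 2. It is independent of the source data. Since the kernel does not see $\Theta$, it is also independent of $(\bar S,\bar M)$. With probability tending to one, $\|\Theta-I/\sigma\|=O(\varepsilon)$ and $\Theta\in\mathcal P$.

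*Step 2: moments of a genuine target.* Suppose for this step that the target is drawn from its own experiment given $\Theta$. Consider words in $(\Sigma,\bar M)$ in case (i), and words in $(\Theta,\bar S)$ in case (ii). By Lemma 2, their normalized traces converge in probability.

If a word contains the target $j$ times, its limit is a polynomial in $x$ of degree at most $j$. In case (i), this holds because $\bar M=(t/p)\Theta+B_t/p$, and the only nonzero limiting free cumulant of $B_t/p$ is $\kappa_2=\tau$. In case (ii), it holds because $\bar S=\Sigma^{1/2}(S_0/p)\Sigma^{1/2}$, and all limiting free cumulants of the white Wishart matrix $S_0/p$ equal $\nu$.

Moreover, $\|\bar S\|$ and $\|\bar M\|$ are at most $L$ with probability tending to one, where $L$ does not depend on small $\varepsilon$.

*Step 3: the kernel has no freedom.* Return to the target produced by the kernel. The error bound gives events $E_p$, with $\mathbb P(E_p)\ge\eta-o(1)$, on which the norm bounds and all the trace limits of Step 2 hold. A diagonal argument handles the countably many words. By Lemma 2, we may also require that $W$ be asymptotically free from $(\bar S,\bar M)$ on $E_p$, with $C^{1/2}$ added to this tuple in case (i). If the error of the kernel tends to zero, we can take $\mathbb P(E_p)\to1$.

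In case (i), apply (3) to (S5) with $A_i=C^{1/2}\bar M^{j_i}C^{1/2}$. This gives
$$\overline{\operatorname{tr}}(\Sigma\bar M^{j_1}\cdots\Sigma\bar M^{j_k})=(\overline{\operatorname{tr}}\,W)^k\,\overline{\operatorname{tr}}(C\bar M^{j_1}\cdots C\bar M^{j_k})+\text{lower terms}+o(1).$$
The lower terms are multiples of products of traces of words in $(C,\bar M)$, each word having fewer than $k$ letters $C$. The limit of $\overline{\operatorname{tr}}\,W$ is positive.

In case (ii), substitute (S6) into a word with $k$ letters $\Theta$, and apply (3). The result is $b_1^k$ times the trace of the same word with $\bar M$ in place of $\Theta$, plus lower terms and $o(1)$. The lower terms involve only words with fewer than $k$ letters $\bar M$.

Both systems are triangular with nonzero diagonal, and their limiting coefficients do not depend on $x$ or on the kernel. Every term in an equation contains the same total number of target letters. Induction on $k$ therefore shows that, on $E_p$, the trace of a word in $(\bar S,\bar M)$ with $j$ target letters converges to a polynomial in $x$ of degree at most $j$. In particular,
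$$\overline{\operatorname{tr}}(\bar S+\bar M)^k\to\Pi_{k,\varepsilon}(x)\quad\text{on }E_p,\tag{S7}$$
where $\Pi_{k,\varepsilon}$ is a polynomial of degree at most $k$ that does not depend on the kernel. The events $E_p$ are nonempty for large $p$ in the subsequence. So $(\Pi_{k,\varepsilon}(x))_k$ is the moment sequence of a probability measure on $[-2L,2L]$.

*Step 4: identifying the polynomials.* Since $\nu>1$ in case (i) and $\tau>\Lambda^2$ in case (ii), Theorem 2 or 3 applies for every sufficiently small target size $x'>0$. Use those kernels, with sample sizes of the required parity. Then (S7) holds in probability at $x'$. Also, given $\Theta$, the matrix $\bar U=\bar S+\bar M$ is independent of the target up to vanishing total variation error.

Up to errors $O(\varepsilon)+o_P(1)$ in operator norm, $\bar S$ equals $\sigma S_0/p$ and $\bar M$ equals $(\tau/\sigma)I+B_t/p$, with the sizes now taken at $x'$.

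- In case (i), $\bar S=\bar U-\bar M$, and Lemma 2 makes $B_t/p$ asymptotically free from $\bar U$.
- In case (ii), $\bar M=\bar U-\bar S$, and Lemma 2 makes $S_0/p$ asymptotically free from $\bar U$.

By additivity, each limiting free cumulant of $\bar U$ is within $O(\varepsilon)$ of the corresponding coefficient of $R_-$ or $R_+$, respectively.

Let $\Pi_k$ be the $k$th moment computed formally from that $R$-transform. Its cumulants are affine in the target size, so $\Pi_k$ is a polynomial of degree at most $k$. We have shown that $\Pi_{k,\varepsilon}(x')\to\Pi_k(x')$ as $\varepsilon\to0$, for all small $x'$. Interpolation at $k+1$ points gives $\Pi_{k,\varepsilon}(x)\to\Pi_k(x)$ at the original $x$. By weak compactness, $(\Pi_k(x))_k$ is the moment sequence of a probability measure on $[-2L,2L]$. This measure has the stated $R$-transform. ∎

**Proof of Theorem 1.** The limits equal to zero, and their rates, follow from Theorems 2 and 3.

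For the limits equal to one, note that enlarging the source experiment cannot increase the deficiency. Rows can be discarded, and $\mathcal G_t$ yields $\mathcal G_{t'}$ for $t'<t$ by scaling and adding noise. We may therefore assume $\nu>1$ when $\tau>\tau_-$, and $\tau>\Lambda^2$ when $\tau<\tau_+$, while keeping these strict inequalities.

Suppose that the relevant deficiency does not tend to one. For each $\sigma\in(\lambda,\Lambda)$, Theorem 4 gives a compactly supported law $\mu$ with $R$-transform $R_\mp$. Put $K(\zeta)=1/\zeta+R_\mp(\zeta)$. We use Hölder's inequality in the form
$$\frac A{x^2}+\frac B{y^2}\ge\frac{(A^{1/3}+B^{1/3})^3}{(x+y)^2},\qquad A,B,x,y>0 .$$

If $\tau>\tau_-$, choose $\sigma$ close to $\lambda$. For every $x>0$,
$$K'(-x/\sigma)=\sigma^2\Big\{\frac\nu{(1+x)^2}-\frac1{x^2}\Big\}-\tau\le\sigma^2(\nu^{1/3}-1)^3-\tau<0 .$$
The limits at the endpoints show that $K$ maps $(-\infty,0)$ bijectively onto $\mathbb R$.

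If $\tau<\tau_+$, choose $\sigma$ close to $\Lambda$. For every $x\in(0,1)$,
$$K'(-x/\sigma)=\tau-\sigma^2\Big\{\frac1{x^2}+\frac\nu{(1-x)^2}\Big\}\le\tau-\sigma^2(\nu^{1/3}+1)^3<0 .$$
Now $K$ maps $(-1/\sigma,0)$ bijectively onto $\mathbb R$.

In either case $K^{-1}$ is real analytic on all of $\mathbb R$. It equals the Cauchy transform $g$ of $\mu$ near $-\infty$, and hence on $(-\infty,x_0)$, where $x_0=\min\operatorname{supp}\mu$. Thus $g$ extends holomorphically to a disc about $x_0$, with real values on the real axis. By Stieltjes inversion, $\mu$ has no mass near $x_0$. This contradicts $x_0\in\operatorname{supp}\mu$. ∎

## S4 Proof for Exact Error Control

**Proof of Theorem 5.** Condition on $U$ and the path $Y$. Let $Q$ be the law of $s\Theta+B_s$, and put $b=\Phi^{-1}(Q(\Gamma\ge\rho))$. If $b=-\infty$, the conditional expectation is zero. Otherwise Theorem 2(i) and (2) give
$$\mathbb E\big[\ell\,\mathbf 1\{\Gamma\ge\rho\}\mid U,Y\big]=\frac{\mathbb E_Q[\ell\,\mathbf 1\{\Gamma\ge\rho\}]}{Q(\Gamma>0)}\le\frac{\min\{\beta,\Phi(b)\}}{\Phi(b+\rho)} .$$
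By log-concavity of $\Phi$, the last ratio increases for $b\le\Phi^{-1}(\beta)$, and it decreases afterwards. Its maximum is the stated bound. ∎
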